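# On the Nonexistence of a Strongest Column Under a Follower Load

Claude

*Autonomous unpublished manuscript*

**Abstract** – We study the optimal design of Beck's column, an undamped Euler–Bernoulli cantilever compressed by a force that stays tangent to its free end. The mass per unit length is the cross-sectional area $\sigma$, and the bending stiffness is $\sigma^p$. For $0<p\le2$, a range that includes solid and thin-walled columns, we prove that the critical load is unbounded over smooth, strictly positive designs of unit length and volume. For every large $\beta$ there is such a design with $\sigma\le\beta$ whose eigenvalues are positive and simple at every load from $0$ to $c\beta^{p+2}$. Hence there is no strongest column. For $p=2$ the designs are slight modifications of a multiple of $e^{Lx}-1$. We also prove, for every $p>0$, that the critical load is bounded once $\sigma$ is confined between two positive constants.

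## 1. Introduction

Lagrange asked which column of given length and volume supports the greatest load. When the load keeps its direction, this is the maximization of the least eigenvalue of a self-adjoint problem. It was taken up by Keller [8], Tadjbakhsh and Keller [16], and Olhoff and Rasmussen [14]. Cox and Overton [4] established the existence of a best design among those whose area lies between two positive bounds. Their computations indicated that these bounds are superfluous for the solid clamped column, and Egorov [5] later obtained existence without them.

We ask the same questions when the load follows the column. Let $x$ be the distance from the free end, $\sigma(x)$ the cross-sectional area, $\sigma^p$ the bending stiffness, and $P$ the magnitude of a compressive force tangent to the free end. Small vibrations of frequency $\sqrt z$ satisfy

$$
(\sigma^pu'')''+Pu''=z\sigma u,\qquad (\sigma^pu'')(0)=(\sigma^pu'')'(0)=0,\qquad u(1)=u'(1)=0. \tag{1.1}
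$$

Solid columns with similar cross sections have $p=2$, and thin-walled columns have $p=1$. We call the column *stable* at $P$ if every eigenvalue $z$ is positive and algebraically simple. Its critical load is

$$
\Lambda(\sigma)=\sup\{P_*:\ \text{the column is stable at every }P\in[0,P_*]\}. \tag{1.2}
$$

Problem (1.1) is not self-adjoint, and Rayleigh's principle is not available. Stability is lost by flutter, in which two eigenvalues meet and leave the real axis. For the uniform column Beck [1] found $\Lambda\approx20.05$.

The maximization of $\Lambda$ at unit volume goes back at least to Odeh and Tadjbakhsh [13] and Claudon [3] in 1975. For solid columns, successive computations have reported larger values, among them $83.5$ by Hanaoka and Washizu [7], $139.3$ by Langthjem and Sugiyama [11], and $143.6$ by Temis and Fedorov. See also Ringertz [15] and the accounts of Kirillov [9] and Kirillov and Overton [10]. All the reported values known to us lie below $200$. To our knowledge it has not been decided whether the supremum is finite. Any of infinitely many pairs of eigenvalues may meet, at any intermediate load, so even the evaluation of $\Lambda$ is delicate.

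The work closest to ours is [10]. It treats a massless uniform rod carrying finitely many point masses, and conjectures a supremal load that grows without bound with their number. In that model the spectrum is finite and the mass is independent of the stiffness. In (1.1) a light part of the column is necessarily flexible, and has modes of its own that may flutter.

We prove that, for $0<p\le2$,

$$
\sup\Big\{\Lambda(\sigma):\ \sigma\in C^\infty[0,1],\ \sigma>0,\ \int_0^1\sigma\,dx=1\Big\}=\infty. \tag{1.3}
$$

We also prove that the supremum is finite, for every $p>0$, under the pointwise bounds used in [4]. For $p\le 2$ those bounds therefore cannot both be removed.

The results are stated in §2. In §3 we reduce stability to a condition on real frequencies, namely that no mode has zero bending moment at the clamp. In §4 we verify this condition for the profile $e^x-1$. For that profile a suitable expansion turns (1.1) into a recurrence whose coefficients are positive at every load. In §5 we replace the pointed tip by one of positive area, and in §6 we deduce (1.3). The upper bound is proved in §7.

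## 2. The Optimal Design Problem

Following [4], for $0<\alpha\le1\le\beta$ we set

$$
ad(\alpha,\beta)=\Big\{\sigma\in L^\infty(0,1):\ \alpha\le\sigma\le\beta,\ \int_0^1\sigma\,dx=1\Big\}.
$$

**Theorem 2.1.** *There are absolute constants $c,\beta_0>0$ with the following property. For $0<p\le2$ and $\beta\ge\beta_0$ there exist $\alpha>0$ and a smooth $\sigma\in ad(\alpha,\beta)$ such that*

$$
\Lambda(\sigma)\ge c\beta^{p+2}.
$$

*The same inequality holds for every design sufficiently close to $\sigma$ in $L^\infty$. When $p=2$ one may take $\sigma$ nondecreasing.*

These designs come from an explicit pointed column. When the area vanishes at $x=0$, we require $u$, $u'$, $\sigma^pu''$ and $(\sigma^pu'')'$ to extend continuously to that point. Multiplicity then means the order of a zero of the characteristic function defined below.

**Theorem 2.2.** *There are absolute constants $c,L_0>0$ such that, for $p=2$, $L\ge L_0$ and*

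$$
\sigma(x)=\frac{L\,(e^{Lx}-1)}{e^L-1-L},
$$

*every eigenvalue of (1.1) is positive and simple whenever $0\le P\le cL^4$.*

**Theorem 2.3.** *For $p>0$ and $0<\alpha\le1\le\beta$ there is a finite $\bar P(\alpha,\beta,p)$ such that, for every $\sigma\in ad(\alpha,\beta)$ and every $P>\bar P$, problem (1.1) has an eigenvalue outside $[0,\infty)$. In particular $\Lambda\le\bar P$ on $ad(\alpha,\beta)$.*

It is convenient to allow any length $L$, and to treat the compliance $g$ (the reciprocal of the stiffness) and the mass density $m$ as independent. The *state* $\mathbf u=(u,\theta,M,Q)$ of the column $(g,m)$ then satisfies

$$
u'=\theta,\qquad \theta'=gM,\qquad M'=Q,\qquad Q'=zmu-PgM,\qquad 0<x<L. \tag{2.1}
$$

The column is *regular* if $g$ and $m$ are measurable and lie between positive constants. The *solid column with profile* $a$ is $(g,m)=(a^{-2},a)$.

A *tip solution* is a solution of (2.1), continuous on $[0,L]$, with $M(0)=Q(0)=0$. Let $\mathbf u_0$ and $\mathbf u_1$ be the tip solutions with $(u,\theta)(0)=(1,0)$ and $(0,1)$, and put

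$$
W=u_0\theta_1-u_1\theta_0,\qquad X=u_0M_1-u_1M_0.
$$

The eigenvalues are the zeros of the characteristic function $z\mapsto W(L)$, which is entire. For regular columns the order of a zero is, as usual, the algebraic multiplicity. At $z=0$ we have $u_0=1$, $u_1=x$ and $W=1$, so zero is never an eigenvalue.

For two solutions of (2.1), differentiation shows that

$$
[\mathbf u,\tilde{\mathbf u}]=u\tilde Q-\tilde uQ-\theta\tilde M+\tilde\theta M+P(u\tilde\theta-\tilde u\theta) \tag{2.2}
$$

is independent of $x$. In particular $[\mathbf u_0,\mathbf u_1]=P$.

We call a column *firm up to* $P_*$ if $W(L)$ and $X(L)$ have no common zero with $z\ge0$ and $0\le P\le P_*$. If they do have a common zero, and $u_0(L)\ne0$ there, then the nontrivial tip solution $\mathbf u=\mathbf u_1-(u_1(L)/u_0(L))\mathbf u_0$ satisfies

$$
u(L)=\theta(L)=M(L)=0,\qquad u_0(L)\,Q(L)=P. \tag{2.3}
$$

## 3. A Sufficient Condition for Stability

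The following argument rests on the familiar principle that two families of real zeros can cease to interlace only through a common zero.

**Lemma 3.1.** *A regular column that is firm up to $P_*$ is stable at every $P\in[0,P_*]$. Moreover, $X(L)\,\partial_zW(L)>0$ at each eigenvalue.*

Proof: We first show that no eigenvalue can arrive from infinity. Let $T$ be the positive self-adjoint operator in $L^2(m\,dx)$ associated with the form $\int|u''|^2g^{-1}dx$ on $\{u\in H^2:u(L)=u'(L)=0\}$. Let $Bu=u''/m$. Our eigenvalues are those of $T+PB$, and $\|Bu\|\le C\|T^{1/2}u\|$.

By comparison with the uniform column, the eigenvalues of $T$ satisfy $\tau_n\ge cn^4$. The differences $\sqrt{\tau_{n+1}}-\sqrt{\tau_n}$ are therefore unbounded. On the circle $|z|=(\tau_n+\tau_{n+1})/2$,

$$
\|B(T-z)^{-1}\|\le\frac{2C}{\sqrt{\tau_{n+1}}-\sqrt{\tau_n}}.
$$

Hence there are arbitrarily large circles on which no eigenvalue lies for any $P\in[0,P_*]$. Fix one. Let $\mathcal I$ be the set of $P\in[0,P_*]$ for which all zeros of $W(L)$ inside it are positive and satisfy $X(L)\partial_zW(L)>0$. We show that $\mathcal I$ is nonempty, open and closed.

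Let $P=0$. An eigenvalue $z$ is then positive, and (2.1) gives $u_0(L)\ge1$. So there is an eigenfunction of the form $\mathbf u=\mathbf u_1-\gamma\mathbf u_0$. Let a dot denote $\partial_z$ with $\gamma$ held fixed. Then $[\mathbf u,\dot{\mathbf u}]'=mu^2$ and $[\mathbf u_0,\mathbf u]=0$. At $x=L$ these give

$$
\dot\theta M-\dot uQ=\int_0^Lmu^2dx,\qquad u_0Q=\theta_0M.
$$

At the same point $X=u_0M$ and $\dot W=u_0\dot\theta-\dot u\theta_0$. Hence $X\dot W=u_0(L)^2\int mu^2dx>0$, and $0\in\mathcal I$.

The set $\mathcal I$ is open, because simple real zeros of a real analytic function remain simple and real under perturbation.

Now let $P_j\in\mathcal I$ converge to $P$. The zeros at $P$ are limits of positive zeros and are not zero, so they are positive. If one were multiple, two consecutive zeros at $P_j$ would converge to it. At these two zeros $\partial_zW(L)$ has opposite signs, and therefore so has $X(L)$. In the limit $W(L)=X(L)=0$, contrary to firmness. Thus the zeros at $P$ are simple. At each of them $X(L)\partial_zW(L)$ is nonnegative and nonzero, so $P\in\mathcal I$. ∎

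Let $J=\operatorname{diag}(1,-1,1,-1)$. Let $\Phi$ be the matrix that carries the state from the left end of an interval to its right end. We call the interval *positive* if all entries of $\Phi$ and of $J\Phi^{-1}J$ are positive. A union of adjacent positive intervals is positive. For an unloaded beam this kind of positivity is classical, see Leighton and Nehari [12]. It survives a load that is small on the scale of one wavelength.

**Lemma 3.2.** *For each $\Gamma\ge1$ there is an $\epsilon_\Gamma>0$ with the following property. Suppose that, on an interval of length $h$ and for some constants $g_0,m_0>0$, the quantities $g/g_0$, $m/m_0$ and $zg_0m_0h^4$ lie in $[1/\Gamma,\Gamma]$. If $0\le Pg_0h^2\le\epsilon_\Gamma$, then the interval is positive.*

Proof: Use the variable $x/h$ and the unknowns $(u,h\theta,g_0h^2M,g_0h^3Q)$. When $P=0$, the coefficient matrix has four nonzero entries. They form a cycle and lie in $[\Gamma^{-2},\Gamma^2]$. Picard iteration then bounds every entry of $\Phi$ below by a positive constant depending only on $\Gamma$. The load changes $\Phi$ by at most $C_\Gamma Pg_0h^2$. Finally, reversing $x$ and conjugating by $J$ preserves the form of (2.1), so the same argument applies to $J\Phi^{-1}J$. ∎

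**Lemma 3.3.** *Let $(g,m)$ be regular and firm up to $P_*$. Suppose that $g_j\to g$ and $m_j\to m$ in the weak-star topology of $L^\infty$, and that $g_j,m_j$ lie between fixed positive constants. Then $(g_j,m_j)$ is firm up to $P_*$ for all large $j$.*

Proof: Divide $[0,L]$ into equal intervals of length comparable to $z^{-1/4}$. By Lemma 3.2 there is a $Z$, independent of $j$, such that $[0,L]$ is positive for $z\ge Z$ and $P\le P_*$. For such $z$ we have $u_0(L)>0$, and a nontrivial solution satisfying (2.3) would have $M(0)\ne0$. So there is no common zero with $z\ge Z$.

For $0\le z\le Z$ the tip solutions are uniformly Lipschitz. Passing to the limit in the integrated form of (2.1) shows that they converge to those of $(g,m)$, uniformly in $z$ and $P$. This excludes common zeros for large $j$. ∎

## 4. The Exponential Column

We begin with an estimate at the tip that does not depend on the load.

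**Lemma 4.1.** *Consider solid columns on $(0,\ell)$ whose profiles are Lipschitz, nondecreasing, and satisfy $a(x)\ge\gamma x$ for a fixed $\gamma>0$. For $P\ge0$ and $z\in\mathbf C$, a tip solution is determined by $(u,\theta)(0)$. If the profiles converge uniformly, and $P$, $z$ and $(u,\theta)(0)$ converge, then the tip solutions converge uniformly to the tip solution of the limit problem.*

Proof: Put $E=|Q|^2+Pg|M|^2$. Since $M=o(x)$ we have $E(0+)=0$. Since $g$ is nonincreasing, $E'\le2|z|\,a|u|\sqrt E$. With $s(x)=\max_{[0,x]}|u|$ it follows that

$$
|Q|\le|z|\,xa(x)s(x),\qquad |M|\le|z|\,x^2a(x)s(x),\qquad |\theta'|\le|z|\,xs(x)/\gamma.
$$

Gronwall's inequality bounds the state in terms of $(u,\theta)(0)$, which gives uniqueness. These estimates give equicontinuity at $0$, and (2.1) gives it elsewhere. Every limit is a tip solution, so convergence follows from uniqueness. ∎

The rest of this section concerns the solid column with profile

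$$
A(x)=e^x-1,\qquad 0<x<L.
$$

**Proposition 4.2.** *There is an absolute constant $\eta\in(0,e^{-2})$ such that this column is firm up to $P_*$ whenever $\sqrt{1+P_*}\le\eta e^L$.*

Since $W=1$ at $z=0$, we may assume that $z>0$. We write

$$
\rho=\sqrt{1+P},\qquad \zeta=z/\rho.
$$

In this section $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes comparability up to such constants.

Put $t=1-e^{-x}$, so that $A=t/(1-t)$. The functions

$$
\pi_n=(n-1)(1-t)^2t^{n-2},\qquad n\ge2,
$$

are the transition probabilities of Yule's birth process. They satisfy $\pi_n'=(n-1)\pi_{n-1}-n\pi_n$, with $\pi_1=0$. We seek solutions in the form

$$
u=\sum V_n\pi_n,\qquad u'=\sum H_n\pi_n,\qquad u''=\sum K_n\pi_n.
$$

Then $M=A^2u''=\sum(n-1)K_nt^n$, and $(t^n)''=(1-t)\big(n(n-1)t^{n-2}-n^2t^{n-1}\big)$. Divide $M''+Pu''=zAu$ by $1-t$ and compare powers of $t$. Together with the formula for $\pi_n'$, this gives $K_2=0$ and

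$$
V_{n+1}=V_n+\frac{H_n}{n},\qquad H_{n+1}=H_n+\frac{K_n}{n},\qquad K_{n+1}=d_nK_n+zb_nV_n, \tag{4.1}
$$

where

$$
d_n=\frac{(n-1)(n^2+P)}{n(n^2+n+P)},\qquad b_n=\frac{n-1}{n(n^2+n+P)}.
$$

These coefficients satisfy

$$
\frac{n-1}{n+1}\le d_n\le1-\frac1n,\qquad \frac1{4(n^2+\rho^2)}\le b_n\le\frac1{n^2+\rho^2}. \tag{4.2}
$$

The vectors $Y_n=(V_n,H_n,K_n)$ grow at most polynomially, so the series converge for $|t|<1$. As $M=O(t^3)$, they give the tip solution with $(u,\theta)(0)=(V_2,H_2)$, defined for all $x\ge0$.

Let $Y_n^0$ and $Y_n^1$ correspond to $\mathbf u_0$ and $\mathbf u_1$. The coefficients in (4.1) are positive at every load. Hence $Y_n^0$ is nonzero and has nonnegative components, and $u_0$ is positive and nondecreasing.

We shall bound the cross product $Y_n^0\times Y_n^1$ from below, and show that (2.3) would force it to be smaller. The next lemma links the coefficients to the solution. Write $U=(u,u',u'',u''')$.

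**Lemma 4.3.** *There is an absolute constant $C_0$ such that $|Y_N|\le C|U(\log N)|$ for every tip solution and every integer $N\ge C_0(\rho+z)$.*

Proof: With primes still denoting $x$-derivatives, the equation reads

$$
u''''+\frac4t\,u'''+\Big(\frac2t+\frac2{t^2}+\frac{P(1-t)^2}{t^2}\Big)u''=\frac{z(1-t)}{t}\,u. \tag{4.3}
$$

In the variable $t$ its only finite singular points are $0$ and $1$. A tip solution is holomorphic at $0$, so it continues to $\mathbf C\setminus[1,\infty)$.

Put $|U|_\kappa=\sum_{i=0}^3\kappa^{-i}|u^{(i)}|$, with $\kappa=1+(\rho+z)|1-t|/|t|$. For $|t|\ge1/2$, the coefficient of $u^{(i)}$ in (4.3) is at most $C\kappa^{4-i}$ in modulus. Also $dx=dt/(1-t)$ and $|d\log\kappa|\le C|dt|/|1-t|$. Along any path in this region we therefore have

$$
d\log|U|_\kappa\le C\Big(\frac1{|1-t|}+\frac{\rho+z}{|t|}\Big)|dt|. \tag{4.4}
$$

The point $t_N=1-1/N$ corresponds to $x=\log N$. On the two rays $t=t_N+se^{\pm i\pi/4}$, $s\ge0$, we have

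$$
|1-t|\ge c(s+1/N),\qquad |t|\ge t_N(1+s/2),\qquad \kappa\le3(1+Ns).
$$

Integrating (4.4) gives

$$
|U|\le C(1+Ns)^C(1+s/2)^{C(\rho+z)}\,|U(\log N)|.
$$

Now $(N-1)Y_N$ is the coefficient of $t^{N-2}$ in $(1-t)^{-2}(u,u',u'')$. Apply Cauchy's formula on the contour formed by the two rays and a large arc that avoids $[1,\infty)$. By (4.4), the growth factor along the arc is bounded independently of its radius. So for large $C_0$ the contribution of the arc tends to zero, and

$$
|Y_N|\le C|U(\log N)|\int_0^\infty N(1+Ns)^C(1+s/2)^{-N/2}ds\le C|U(\log N)|.\qquad∎
$$

Fix $C_0\ge7$, large enough for Lemma 4.3 and for the proof of Lemma 4.5 below, and set

$$
n_1=\lceil C_0(\rho+z)\rceil.
$$

If $\zeta>1/8$, then $n_1\asymp z$.

**Lemma 4.4.** *(a) If $\zeta\le1/8$, then $|Y_n^0\times Y_n^1|\ge1/2$ for all $n$.*

*(b) If $\zeta>1/8$, then $|Y^0_{n_1}\times Y^1_{n_1}|\ge c\exp(c\zeta^{1/4})$.*

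Proof: Up to sign, the components of the cross product are

$$
w=V^0H^1-V^1H^0,\qquad f=V^0K^1-V^1K^0,\qquad q=H^0K^1-H^1K^0.
$$

They equal $(1,0,0)$ at $n=2$, and (4.1) gives

$$
\begin{aligned}
w_{n+1}&=w_n+f_n/n+q_n/n^2,\\
f_{n+1}&=d_n(f_n+q_n/n)-zb_nw_n/n,\\
q_{n+1}&=d_nq_n-zb_n(w_n+f_n/n).
\end{aligned}
$$

Since $d_n\le1-1/n$, the quantity $1+|w_n-1|+|f_n|+|q_n|$ grows at step $n$ by a factor of at most $1+2zb_n$. Therefore

$$
w_n\ge\tfrac12\quad\text{whenever}\quad 2z\sum_{j=2}^{n-1}b_j\le\log\tfrac32. \tag{4.5}
$$

By (4.2), $2z\sum_jb_j\le\pi\zeta$. As $\pi/8<\log\frac32$, this proves (a).

For (b), let $n_0=2+\lfloor\rho/(8\zeta)\rfloor$. Then $n_0\le3\rho$ and $n_1/n_0\le C\zeta^2$. Since $b_j\le\rho^{-2}$, (4.5) gives $w_{n_0}\ge1/2$. We balance the recurrence by setting

$$
\omega_n=(znb_n)^{1/3},\qquad k_n=\omega_n/n,\qquad D_n=\operatorname{diag}(1,\omega_n^{-1},\omega_n^{-2}),\qquad Z_n=D_nY_n.
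$$

Let $S$ be the cyclic permutation $(\xi_1,\xi_2,\xi_3)\mapsto(\xi_2,\xi_3,\xi_1)$, and let $E_{33}=\operatorname{diag}(0,0,1)$. Then (4.1) becomes

$$
Z_{n+1}=F_n(I+k_nS)Z_n,\qquad F_n=D_{n+1}D_n^{-1}\big(I-(1-d_n)E_{33}(I+k_nS)^{-1}\big).
$$

For $k\ge0$, the matrix $I+kS$ multiplies $(1,1,1)$ by $1+k$. It preserves the orthogonal plane, where it multiplies lengths by $\sqrt{1-k+k^2}\ge\sqrt3/2$. The last factor of $F_n$ is thus within $C/n$ of $I$, and its determinant is $(d_n+k_n^3)/(1+k_n^3)\ge1/3$. The formula for $b_n$ gives $|\log(\omega_{n+1}/\omega_n)|\le C/n$. Hence

$$
\|F_n-I\|+\|F_n^{-1}-I\|\le C/n. \tag{4.6}
$$

Let $\nu_n=Z_n^0\times Z_n^1$, and let $\nu_n^\perp$ be its component orthogonal to $(1,1,1)$. The vector $\nu_n$ is orthogonal to the nonzero nonnegative vector $Z_n^0$. Its components are therefore neither all positive nor all negative. So their mean is at most $|\nu_n^\perp|$ in modulus, and

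$$
|\nu_n|\le2|\nu_n^\perp|. \tag{4.7}
$$

A matrix $F$ acts on cross products by $(\det F)F^{-T}$. For $F=I+kS$, this action multiplies the length of the orthogonal component by $\sqrt{(1+k)(1+k^3)}$. With (4.6) and (4.7) we obtain

$$
\sqrt{1+k_n}\,|\nu_n^\perp|\le|\nu_{n+1}^\perp|+\frac Cn|\nu_{n+1}|\le\Big(1+\frac{2C}n\Big)|\nu_{n+1}^\perp|.
$$

By (4.2), $\omega_n^3\le\zeta/2$ for all $n$, and $\omega_{n_1}\asymp1$. In particular $|\nu_{n_0}|\ge w_{n_0}/\omega_{n_0}\ge c\zeta^{-1/3}$. Multiplying the last display over $n_0\le n<n_1$ gives

$$
|Y_{n_1}^0\times Y_{n_1}^1|\ge c\,\zeta^{-C}\prod_{n_0\le n<n_1}\sqrt{1+k_n}.
$$

Finally let $n_*=\max(\rho,z^{1/4})$. The interval $[3n_*,6n_*]$ lies in $[n_0,n_1)$, and on it $k_n^3\asymp z/n_*^4\le1$. So the logarithm of the product is at least

$$
c(z/n_*)^{1/3}=c\min(\zeta^{1/3},z^{1/4})\ge c\zeta^{1/4}.
$$

Decreasing $c$ absorbs the factor $\zeta^{-C}$. ∎

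**Lemma 4.5.** *Let $\zeta>1/8$ and $N\ge4n_1$. For every solution $Y$ of (4.1),*

$$
|Y^0_{n_1}|\,|Y_{n_1}|\le\frac{C\,(N/n_1)^2}{\log(N/n_1)}\,|Y^0_N|\,|Y_N|.
$$

Proof: For $n\ge\rho$ we have $|d_n-1+2/n|+zb_n\le C(\rho+z)/n^2$. Use the coordinates $(V-K/4,\ H+K/2,\ K)$. Up to a matrix of norm $C(\rho+z)/n^2$, one step of (4.1) is then

$$
(\xi_1,\xi_2,\xi_3)\mapsto\big(\xi_1+\xi_2/n,\ \xi_2,\ (1-2/n)\xi_3\big).
$$

Each step therefore multiplies $|\xi_1|+|\xi_2|+|\xi_3|$ by at least $1-2/n-C(\rho+z)/n^2$. For $n\ge n_1$ and large $C_0$, this factor exceeds $1/2$. Taking the product gives

$$
|Y_N|\ge c(n_1/N)^2|Y_{n_1}|.
$$

For $Y^0$ we use positivity. The sequences $V_n^0$ and $H_n^0$ are nondecreasing. On $[n_1,3n_1]$, products of the $d_n$ are at least $c$, and $zb_n\ge c/n_1$. Hence $K_n^0\ge c(K_{n_1}^0+V_{n_1}^0)$ for $2n_1\le n\le3n_1$. It follows that $H^0_{3n_1}\ge c|Y^0_{n_1}|$, and so

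$$
V_N^0\ge H^0_{3n_1}\log\frac N{3n_1}\ge c\,|Y^0_{n_1}|\log\frac N{n_1}.\qquad∎
$$

Proof of Proposition 4.2: Suppose that $\rho\le\eta e^L$, so that $L\ge2$, and that $W(L)=X(L)=0$. Since $u_0(L)>0$, there is a solution $\mathbf u$ as in (2.3). Its coefficients satisfy $Y_n^0\times Y_n=Y_n^0\times Y_n^1$. Put

$$
\mu=(ze^{-L})^{1/4}\le(\eta\zeta)^{1/4},\qquad N=\lceil\max(e^L,4n_1)\rceil\le Ce^L(1+\mu^4).
$$

For real $x\ge L-1$ use the weight $\kappa(x)=1+(ze^{-x})^{1/4}$. The coefficient of $u^{(i)}$ in (4.3) is again at most $C\kappa^{4-i}$, so $(\log|U|_\kappa)'\le C\kappa$. Integrating from $L$ to $\log N$ and applying Lemma 4.3 gives

$$
|Y_N|\le Ce^{C\mu}|U(L)|,\qquad |Y_N^0|\le Ce^{C\mu}|U_0(L)|. \tag{4.8}
$$

We estimate the two right sides. By (2.3),

$$
|U(L)|=\frac{P}{A(L)^2u_0(L)}\le\frac{4\rho^2e^{-2L}}{u_0(L)}.
$$

On $[L-h/\kappa(L),L]$, with $0<h\le1$, the function $u_0$ differs from its cubic Taylor polynomial at $L$ by at most $Ch^4|U_0(L)|_\kappa$. The maximum modulus of that polynomial on this interval is at least $ch^3|U_0(L)|_\kappa$. Fix $h$ small. Since $u_0$ is positive and nondecreasing, we get $|U_0(L)|_\kappa\le Cu_0(L)$. Thus (4.8) yields

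$$
|Y_N^0|\,|Y_N|\le Ce^{C\mu}\rho^2/N^2, \tag{4.9}
$$

where powers of $1+\mu$ have been absorbed in the exponential.

If $\zeta\le1/8$, then Lemma 4.4(a) and (4.9) give $1/2\le C\eta^2$. This is false for small $\eta$.

If $\zeta>1/8$, then Lemma 4.4(b), Lemma 4.5, (4.9) and $\rho\le n_1$ give

$$
\exp(c\zeta^{1/4})\,\log(N/n_1)\le C\exp\big(C(\eta\zeta)^{1/4}\big).
$$

For small $\eta$ this implies $\exp(c\zeta^{1/4}/2)\log(N/n_1)\le C$. As $N/n_1\ge4$, both $\zeta$ and $N/n_1$ are bounded by absolute constants. But a bound on $\zeta$ gives $n_1\le C\rho$, and then $N/n_1\ge c/\eta$. For small $\eta$ this is a contradiction. ∎

## 5. Blunting the Tip

Cox and Overton [4] showed that designs with vanishing area can be much weaker than a formal calculation suggests. We therefore want columns of strictly positive area. A small change at the tip is not a small perturbation for the highest modes, so we thicken the tip very gradually before making it uniform.

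For $0<\delta<1/2$ let $\varepsilon=\delta\exp(-\delta^{-2})$, and define

$$
A_\delta(x)=\begin{cases}(e^\delta-1)\big(\max(x,\varepsilon)/\delta\big)^{1-\delta},&0\le x\le\delta,\\[2pt] e^x-1,&\delta\le x\le L.\end{cases}
$$

These profiles are positive, Lipschitz and nondecreasing. They satisfy $A_\delta(x)\ge x$ and converge uniformly to $A$ as $\delta\to0$. Moreover $A_\delta(\varepsilon)/\varepsilon\ge e^{1/\delta}$, and

$$
\frac{xA_\delta'}{A_\delta}=0\ \text{ on }(0,\varepsilon),\qquad \frac{xA_\delta'}{A_\delta}=1-\delta\ \text{ on }(\varepsilon,\delta),\qquad 1\le\frac{xA_\delta'}{A_\delta}\le1+x\ \text{ on }(\delta,L). \tag{5.1}
$$

**Proposition 5.1.** *Fix $L$ and $P_*$ with $\sqrt{1+P_*}\le\eta e^L$. For all sufficiently small $\delta$, the solid column with profile $A_\delta$ is firm up to $P_*$.*

Proof: Suppose that $W(L)=X(L)=0$ for some $\delta_j\to0$, $P_j\in[0,P_*]$ and $z_j\ge0$. Write $A_j=A_{\delta_j}$. We pass to subsequences freely. A bounded subsequence of $z_j$ would contradict Lemma 4.1 and Proposition 4.2, so $z_j\to\infty$.

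We magnify the tip. Choose $\ell_j>0$ with $z_j\ell_j^4=A_j(\ell_j)$, so that $\ell_j\to0$. In the variable $y=x/\ell_j$ the equation becomes

$$
(a_j^2u'')''+R_ju''=a_ju,\qquad a_j(y)=\frac{A_j(\ell_jy)}{A_j(\ell_j)},\qquad R_j=\frac{P_j\ell_j^2}{A_j(\ell_j)^2}\le P_*,
$$

on $(0,L_j)$, where $L_j=L/\ell_j$. From now on all solutions refer to this equation.

We may assume that $R_j\to R$ and $\varepsilon_j/\ell_j\to y_0\in[0,\infty]$. By (5.1), the $a_j$ converge locally uniformly on $[0,\infty)$ to

$$
a(y)=\max(y,y_0)/\max(1,y_0),
$$

which is read as $1$ when $y_0=\infty$. If $y_0>0$, then $\ell_j\le C\varepsilon_j$ and $A_j(\ell_j)\ge\varepsilon_je^{1/\delta_j}$, so $R=0$. Thus either $R=0$ or $a(y)=y$. From (5.1) we also have

$$
1\le\frac{a_j(\tilde y)}{a_j(y)}\le e^L\,\frac{\tilde y}{y},\qquad 0<y\le\tilde y\le L_j. \tag{5.2}
$$

Since $a_j(1)=1$, Lemma 4.1 applies on every bounded interval.

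In the limit problem all components of $\mathbf u_0$ are positive for $y>0$. If $y_0>0$, this follows from (2.1) with zero load. If $a(y)=y$, it follows from the series

$$
u_i(y)=\sum_{k=0}^\infty\frac{y^{3k+i}}{\prod_{l=1}^k\lambda_{3l+i}(\lambda_{3l+i}+R)},\qquad \lambda_r=r(r-1),\quad i=0,1. \tag{5.3}
$$

We next claim that there is a $y_1$ such that, for each fixed $y\ge y_1$, the interval $[y,L_j]$ is positive for large $j$. By (5.2) we may choose $y_1\ge1$ so that $a_j(s)^{1/4}\le s/2$ for $s\ge y_1$. Partition $[y,L_j]$ by the steps $s\mapsto s+a_j(s)^{1/4}$, and join the last incomplete piece to its predecessor. A piece that starts at $s$ lies in $[s,4s]$.

Take $g_0=a_j(s)^{-2}$ and $m_0=a_j(s)$ on this piece. By (5.2), the comparability hypotheses of Lemma 3.2 hold with $\Gamma$ depending only on $L$. The load parameter $R_jg_0h^2$ is at most $C_LR_ja_j(y_1)^{-3/2}$, which tends to $C_LRy_1^{-3/2}$. Increasing $y_1$ proves the claim.

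For large $j$, the state $\mathbf u_0$ of the $j$th problem has positive components at $y_1$, and hence at $L_j$. So there is a nontrivial tip solution with $u=\theta=M=0$ at $L_j$. Normalize it by $u(0)^2+\theta(0)^2=1$ and $Q(L_j)<0$. By the claim, $J\mathbf u(y)$ has positive components for each fixed $y\ge y_1$ and large $j$. In the limit we obtain a nontrivial tip solution on $[0,\infty)$ with

$$
u\ge0,\qquad\theta\le0,\qquad M\ge0,\qquad Q\le0\qquad\text{on }[y_1,\infty). \tag{5.4}
$$

It remains to show that no such solution exists.

Suppose that $R=0$. By (2.1), all components of $J\mathbf u$ are positive for $y<y_1$ and increase as $y$ decreases. This contradicts $M(0)=0$.

Suppose that $R>0$, so that $a(y)=y$. We have $\mathbf u=u(0)\mathbf u_0+\theta(0)\mathbf u_1$. Here $\theta(0)\ne0$, since no nonzero multiple of $\mathbf u_0$ satisfies (5.4). The constancy of (2.2) gives

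$$
u_0Q-uQ_0-\theta_0M+\theta M_0+R(u_0\theta-u\theta_0)=R\,\theta(0).
$$

On $[y_1,\infty)$ every term on the left is nonpositive, and $u_0\theta-u\theta_0=\theta(0)W$. Hence $|W|\le1$ there. By (5.3), $W$ is an entire function of $y^3$ of order at most $1/4$. By the Phragmén–Lindelöf principle, an entire function of order less than $1/2$ that is bounded on a ray is constant [2]. But (5.3) gives

$$
W=1-\frac{2y^3}{(6+R)(12+R)}+O(y^6),
$$

which is not constant. ∎

## 6. Nonexistence

Let $L$ be so large that $\eta^2e^{2L}\ge2$, and take $P_*=\eta^2e^{2L}/2$. Then Propositions 4.2 and 5.1 apply.

Proof of Theorem 2.2: Fix $P\in[0,P_*]$. For small $\delta$, Lemma 3.1 applies to the column with profile $A_\delta$. By Lemma 4.1, its functions $W(L)$ and $X(L)$ converge to those of the pointed column, locally uniformly in $z\in\mathbf C$.

By Hurwitz's theorem, and since $W=1$ at $z=0$, the eigenvalues of the pointed column are positive. A multiple one would be a limit of two consecutive eigenvalues, at which $X(L)$ has opposite signs. This is excluded by Proposition 4.2.

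The volume is $v=e^L-1-L<e^L$. Rescaling to unit length and volume multiplies loads by $L^4/v^2$. The rescaled range of loads therefore contains $[0,\eta^2L^4/2]$. ∎

Proof of Theorem 2.1: Take $L=\beta/4$. For small $\delta$ put $a(x)=A_\delta(Lx)/A(L)$ on $[0,1]$. Then

$$
0<a\le1,\qquad \frac1{2L}<\int_0^1a\,dx<\frac1L.
$$

This rescaling multiplies loads by $L^2/A(L)^2$. So by Proposition 5.1 the regular column $(a^{-2},a)$ is firm up to $\eta^2L^2/2$.

We claim that there are smooth functions $s_j\le2$, with a common positive lower bound, such that

$$
s_j\to a,\qquad s_j^{-p}\to a^{-2}\qquad\text{in the weak-star topology}. \tag{6.1}
$$

For $p=2$, take smooth nondecreasing uniform approximations of $a$.

For $p<2$, mix the value $2$ with a value $b\in(0,a(x)]$, in the proportions that give mean $a(x)$. The corresponding mean of $s^{-p}$ is the height, at $a(x)$, of the chord of $s\mapsto s^{-p}$ over $[b,2]$. As $b$ increases from $0$ to $a(x)$, this height decreases strictly and continuously from $\infty$ to $a(x)^{-p}$. Since $a(x)^{-2}\ge a(x)^{-p}$, exactly one $b=b(x)$ gives the mean $a(x)^{-2}$, and $b$ is continuous and positive on $[0,1]$. Divide $[0,1]$ into $j$ equal parts, and on each use the values and proportions belonging to its midpoint. Mollifying on a sufficiently small scale gives (6.1).

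By Lemma 3.3, for large $j$ the column $(s_j^{-p},s_j)$ is firm up to $\eta^2L^2/2$. Its volume $v$ lies between $1/(2L)$ and $1/L$. The design $\sigma=s_j/v$ has unit volume and satisfies $\sigma\le4L=\beta$. Its stiffness is larger by the factor $v^{-p}\ge L^p$, so it is firm up to $\eta^2L^{p+2}/2$. Lemma 3.1 now gives

$$
\Lambda(\sigma)\ge\frac{\eta^2}{2}L^{p+2}\ge\frac{\eta^2}{512}\,\beta^{p+2}.
$$

The statement about nearby designs follows from Lemmas 3.3 and 3.1. ∎

## 7. Bounded Designs

A column under a large load of fixed direction has many unstable modes. Letting the load follow the tip changes the resolvent only by an operator of rank one. Under pointwise bounds on $\sigma$, this change cannot remove them all.

Proof of Theorem 2.3: Constants may now depend on $\alpha$, $\beta$ and $p$, and $P$ is taken large. We work in $L^2(\sigma\,dx)$ with the form domain $\{u\in H^2:u(1)=u'(1)=0\}$. The forms for the fixed load and for the follower load are

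$$
e(u,v)=\int_0^1\big(\sigma^pu''\bar v''-Pu'\bar v'\big)dx,
$$

$$
\tilde e(u,v)=\int_0^1\big(\sigma^pu''\bar v''+Pu''\bar v\big)dx=e(u,v)-Pu'(0)\bar v(0).
$$

On the form domain $\|u'\|^2\le C\|u\|\|u''\|$. So with $s=C_1P^2$ and $C_1$ large, both $e(u,u)$ and $\operatorname{Re}\tilde e(u,u)$ are at least

$$
\frac12\int_0^1\sigma^p|u''|^2dx-\frac s2\|u\|^2. \tag{7.1}
$$

Let $T_e$ and $T_{\tilde e}$ be the associated operators, and put

$$
G=s(T_e+s)^{-1},\qquad \tilde G=s(T_{\tilde e}+s)^{-1}.
$$

Both have norm at most $2$, and $G$ is self-adjoint and positive. They agree on every $f$ with $(\tilde Gf)'(0)=0$. Hence $G-\tilde G$ has rank at most one and trace norm at most $4$.

By (7.1) and the min-max principle,

$$
\operatorname{tr}G\le\sum_{j\ge1}\frac{s}{cj^4+s/2}\le C_2\sqrt P.
$$

In particular both operators are of trace class. Telescoping $G^n-\tilde G^n$ gives

$$
|\operatorname{tr}G^n-\operatorname{tr}\tilde G^n|\le n2^{n+1}.
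$$

Take disjoint translates of a fixed bump function, scaled to width $C_3/\sqrt P$ with $C_3$ large. They span a space of dimension at least $c_1\sqrt P$ on which $e(u,u)\le-cP^2\|u\|^2$. So $G$ has at least $c_1\sqrt P$ eigenvalues that are no less than $1+c_2$.

Suppose that all eigenvalues of (1.1) lie in $[0,\infty)$. The nonzero eigenvalues of $\tilde G$ then lie in $(0,1]$. Lidskii's theorem states that the trace of a trace class operator is the sum of its eigenvalues, counted with algebraic multiplicity [6]. It gives $\operatorname{tr}\tilde G^n\le\operatorname{tr}\tilde G\le C_2\sqrt P+4$. Thus

$$
c_1(1+c_2)^n\sqrt P\le\operatorname{tr}G^n\le C_2\sqrt P+4+n2^{n+1}.
$$

Choose $n$ with $c_1(1+c_2)^n\ge C_2+1$. Then $\sqrt P\le4+n2^{n+1}$, and this bound depends only on $\alpha$, $\beta$ and $p$. ∎

## 8. Concluding Remarks

For $0<p\le2$, the supremum of $\Lambda$ over $ad(\alpha,\beta)$ is finite, and it tends to infinity as $\alpha\to0$ and $\beta\to\infty$. A finite optimal value obtained by computation must therefore be local, or must reflect the bounds or the discretization imposed.

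For solid columns, the construction in §6 shows somewhat more. The profile $a\le1$ has critical load at least $\eta^2L^2/2$. So the critical load of the uniform column can be raised without bound by removing material alone, at fixed length.

Our results concern the linear, undamped model (1.1). We have not computed $\eta$. Since §5 proceeds by compactness, we have no estimate of the least area of our designs, or of the precision with which they must be made. For $p<2$ the designs also oscillate rapidly.

Three questions remain open.

1. Does (1.3) hold for $p>2$?
2. For fixed $\beta$, is $\Lambda$ bounded uniformly in $\alpha$, and if so, is $\beta^{p+2}$ the correct order?
3. Internal damping is known to lower the critical load of the uniform column. Does it make the supremum finite?
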